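# A square-root law for partial orders and its application to lifted samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifted sampler on a partially ordered space separates the neighbours of each state into those above it and those below it. It compares well with its Metropolis–Hastings counterpart, and moves persistently, when the two groups carry nearly the same proposal mass. We ask how well a partial order can be made to balance them. We consider Markov random fields with $n$ spins, on lattices at any temperature and on arbitrary bounded-degree graphs at high temperature. Every partial order leaves a mean imbalance of order at least $\sqrt n$, out of a total mass of order $n$, and the tails of the imbalance are at least Gaussian. The coordinatewise order matches these bounds up to constants. We deduce the best rate at which the factor in an asymptotic Peskun ordering between the two samplers can approach one, together with bounds on the length of constant-momentum excursions. The obstruction is acyclicity, since directions that may form cycles can have bounded imbalance. The proof extends a polynomial method from bootstrap percolation to weighted systems without a product structure.

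**Keywords:** acyclic orientations; Ising model; locally-balanced proposals; Markov chain Monte Carlo; Peskun ordering; polynomial method.

## 1. Introduction

### 1.1 Lifted samplers: context and the role of balance

Let $\pi$ be a positive distribution on $\mathcal X=\{1,\dots,S\}^n$, with $S\ge2$. The neighbourhood $\mathbf N(x)$ consists of the states that differ from $x$ at exactly one site, and a pair $(x,y)$ with $y\in\mathbf N(x)$ is a *move*. Moves carry positive *weights* $r$ such that
$$\pi(x)\,r(x,y)=\pi(y)\,r(y,x).\tag{1}$$
The main example is the locally-balanced choice $r(x,y)=g(\pi(y)/\pi(x))$ of Zanella (2020), where $g$ is positive and continuous and $g(u)=u\,g(1/u)$.

Lifting equips a Markov chain with a direction $\nu\in\{-1,+1\}$ (Diaconis, Holmes and Neal, 2000). Gagnon and Maire (2024) observed that directions can be read from any partial order in which neighbours are comparable. All partial orders below have this property. Let $\mathbf N_{+1}(x)$ and $\mathbf N_{-1}(x)$ be the neighbours above and below $x$, and put
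$$c_\nu(x):=\sum_{y\in\mathbf N_\nu(x)}r(x,y),\qquad c:=c_{+1}+c_{-1},\qquad b:=c_{+1}-c_{-1}.$$
We call $b$ the *imbalance*. Expectations are under $\pi$, and (1) gives $\mathbb E\,b=0$.

The Metropolis–Hastings (MH) sampler proposes $y$ with probability $r(x,y)/c(x)$. The *locally-balanced lifted sampler* proposes $y\in\mathbf N_\nu(x)$ with probability $r(x,y)/c_\nu(x)$, accepts it with probability $1\wedge c_\nu(x)/c_{-\nu}(y)$, and reverses $\nu$ if it does not move. Redrawing $\nu$ at each iteration turns it into a reversible kernel $P_{\rm rev}$. For $y\in\mathbf N_\nu(x)$,
$$P_{\rm MH}(x,y)=\frac{r(x,y)}{\max\{c(x),c(y)\}},\qquad P_{\rm rev}(x,y)=\frac{r(x,y)}{2\max\{c_\nu(x),c_{-\nu}(y)\}}.\tag{2}$$

The asymptotic variances of the lifted sampler are at most those of $P_{\rm rev}$ (Andrieu and Livingstone, 2021). An off-diagonal inequality $P_{\rm rev}\ge\omega P_{\rm MH}$ then completes a comparison with MH (Peskun, 1973; Andrieu, Lee and Vihola, 2018). It always holds with $\omega=1/2$, and this is optimal in general (Gagnon and Maire, 2026). The asymptotic Peskun ordering of Gagnon and Maire (2024) needs the inequality only on a subset of large mass. There, $\omega$ can tend to one provided that $b=o(n)$.

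### 1.2 Our question: how balanced can a partial order be?

The usual choice is the *coordinatewise order*, in which $x\preceq y$ if $x_i\le y_i$ for all $i$. For binary spins it is the inclusion order. Gagnon and Maire (2024) remark that other orders may give longer excursions. There are doubly exponentially many orders, and one may be tailored to $\pi$ without any regularity. It is thus natural to ask whether some order comes much closer to the ideal $b=0$, or whether being an order already forces an imbalance.

We show that it does force one, and we find its size. For a large class of spin systems, including both Ising models studied by Gagnon and Maire (2024),
$$\min_{\text{partial orders}}\mathbb E|b|\asymp\sqrt n .$$
The coordinatewise order attains this rate. It is also optimal in the tails, up to the constant in the exponent, which allows us to determine the best rate for $\omega$.

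### 1.3 Related work about balanced orderings

Minimizing the total imbalance of an unweighted graph over vertex orderings is NP-hard (Biedl et al., 2005). On the unweighted hypercube, every square has a source and a sink, and the face-counting argument of Kalai (1988) gives $\mathbb E\,b^2\ge n$. This does not answer our question, because a fraction $1/n$ of the states could account for the whole second moment.

The unweighted hypercube is settled by a theorem on bootstrap percolation, which we restate in our terms.

**Theorem 1** (Morrison and Noel, 2018). *For every partial order on $\{0,1\}^n$ and every integer $0\le k\le n$,*
$$\sum_x\big(k-|\mathbf N_{-1}(x)|\big)_+\ \ge\ \sum_{j}\binom nj(k-j)_+ .$$

The right-hand side is their value for the smallest set of edges that eventually infects all edges, when a vertex with $k$ infected edges infects its other edges. Infecting $(k-|\mathbf N_{-1}(x)|)_+$ upward edges at each $x$ produces such a set. The inclusion order gives equality. To our knowledge, this result has not been connected to sampling.

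Hambardzumyan, Hatami and Qian (2020) reproved it by placing polynomials on the vertices. Their method has been applied to other Cartesian products (Bidgoli, Mohammadian and Tayfeh-Rezaie, 2019; Morrison and Ogden, 2024), and similar spaces of polynomials appear in Guillemin and Zara (2001). The percolation results concern unweighted graphs and rely on induction over the factors of a product. In our setting an external field already introduces weights, and interactions destroy the product structure.

On the sampling side, the high-dimensional analyses we know of fix the directions in advance (e.g., Bierkens and Roberts, 2017; Barboni, Grazzi and Zanella, 2026).

### 1.4 Organization of the paper

Section 2 states the square-root law. Section 3 applies it to lifted samplers. Section 4 shows that it fails without acyclicity or without locality of the weights, and Section 5 lists what remains open. All proofs are in Appendix A.

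## 2. A square-root law for the imbalance

We first explain the idea. To each state $x$ we attach a number of polynomials proportional to $\pi(x)$, with degrees about $c(x)/2$, and we tie neighbouring states together by linear constraints. A partial order allows the constraints to be solved from the bottom up, so a small imbalance leaves few solutions. This step follows Hambardzumyan, Hatami and Qian (2020).

The new step is to produce many solutions without induction. For each block of sites, we build a divided difference that maps solutions to solutions. It lowers degrees in proportion to the volume of the block, at a cost proportional to its boundary. The sum of these operators is a direct sum of raising operators of Boolean lattices, so its powers of order $\sqrt n$ still have large rank. This use of raising operators is borrowed from Sperner theory (Stanley, 1980).

Our targets are
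$$\pi(x)\propto\exp\Big(\sum_i\alpha_i(x_i)+\sum_{ij\in G}\lambda_{ij}(x_i,x_j)\Big),$$
where $G$ is a graph on the $n$ sites. The weights are locally-balanced, with $g$ fixed.

**Assumption 1** (Boundedness). The degrees of $G$ are at most $\Delta$, and $|\alpha_i|,|\lambda_{ij}|\le A$.

It follows that $r_-\le r\le r_+$ for positive constants $r_\pm$.

**Assumption 2** (Geometry or temperature). One of the following holds.

(a) The graphs are *hyperfinite*: for every $\varepsilon>0$ there is $K(\varepsilon)$, independent of $n$, such that deleting at most $\varepsilon n$ suitable sites leaves components with at most $K(\varepsilon)$ sites.

(b) $|\lambda_{ij}|\le\lambda_0$, for a sufficiently small constant $\lambda_0=\lambda_0(S,\Delta,A,g)>0$.

Case (a) covers independent spins, subgraphs of the integer lattice in any fixed dimension, and planar graphs (Lipton and Tarjan, 1980). It requires no mixing property, so critical and low temperatures are allowed.

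Throughout, $C\ge1$ is a constant that may change between occurrences. It depends only on $S,\Delta,A,g$ and, in case (a), on the function $K$.

**Theorem 2** (Square-root law). *Suppose that Assumptions 1 and 2 hold and that $n\ge C$. For every partial order,*
$$\mathbb E\big(|b|-t\sqrt n\big)_+\ \ge\ C^{-1}\sqrt n\,e^{-Ct^2},\qquad 0\le t\le\sqrt n/C.\tag{3}$$
*For the coordinatewise order,*
$$\pi\big(|b|\ge t\sqrt n\big)\le 2e^{-t^2/C},\qquad t\ge0.\tag{4}$$

Taking $t=0$ in (3) and integrating (4) gives the statement of Section 1.2. The lower bound comes from a non-asymptotic inequality, which we now present.

Let $(\pi,r)$ be any pair satisfying (1). Let $B_1,D_1,\dots,B_m,D_m$ be pairwise disjoint sets of sites. We call $B_l$ a *block* and $D_l$ its *boundary*, which may be empty. Write $\eta$ for the restriction of $x$ to the sites outside $\bigcup_lB_l$, and $\xi_l$ for its restriction to $B_l\cup D_l$. The *type* of a move $(x,y)$ at site $i$ is $(i,\{x_i,y_i\})$. Consider the following conditions.

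- **(B1)** $\pi(x)\propto w_0(\eta)\prod_l w_l(\xi_l)$ for positive functions $w_0,\dots,w_m$.
- **(B2)** The weight of a move of a given type at site $i$ depends only on $\xi_l$ if $i\in B_l$, only on $(\eta,\xi_l)$ if $i\in D_l$, and only on $\eta$ otherwise.
- **(B3)** $0<r_-\le r\le r_+$, and for all $l$, $|B_l|\le K$ and $r_-|B_l|-S^2r_+|D_l|\ge\kappa>0$.

**Theorem 3** (A general lower bound). *Suppose that (B1)–(B3) hold, and let $p:=\frac12S^{-K}(r_-/r_+)^{K+1}$. Let $W$ be a sum of $m$ independent variables equal to $-1,0,1$ with probabilities $p,1-2p,p$. For every partial order and every $t\ge0$,*
$$\mathbb E(|b|-t)_+\ \ge\ \mathbb E\big(\kappa(|W|-1)-t\big)_+ .$$

Each block thus contributes as much as an independent random step, however the order correlates the directions in different blocks.

## 3. Two consequences for lifted samplers

### 3.1 The best Peskun factor

A general lifted sampler draws $y$ from an arbitrary sub-probability $q_{x,\nu}$ on $\mathbf N_\nu(x)$, the missing mass counting as a rejection. It accepts with probability
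$$\alpha_\nu(x,y)=1\wedge\frac{\pi(y)\,q_{y,-\nu}(x)}{\pi(x)\,q_{x,\nu}(y)},$$
and its reversible counterpart is $P_{\rm rev}(x,y)=\frac12q_{x,\nu}(y)\,\alpha_\nu(x,y)$.

The *interior* of a control subset $\tilde{\mathcal X}\subset\mathcal X$ is the set of its states whose neighbours all belong to it. An asymptotic Peskun ordering needs a large factor $\omega$ on $\tilde{\mathcal X}$ and a large mass on the interior, and these two requirements compete.

Let $\omega^*(n,\varepsilon)$ be the supremum of the $\omega\in[0,1]$ such that
$$P_{\rm rev}(x,y)\ge\omega P_{\rm MH}(x,y)\quad\text{for all distinct }x,y\in\tilde{\mathcal X}.$$
The supremum is over all partial orders, all proposals $q_{x,\nu}$, and all control subsets whose interior has mass at least $1-\varepsilon$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, that $n\ge C$ and that $0<\varepsilon\le1/n$. Then*
$$C^{-1}\Big(1\wedge\sqrt{\tfrac{\log(1/\varepsilon)}{n}}\Big)\ \le\ 1-\omega^*(n,\varepsilon)\ \le\ C\Big(1\wedge\sqrt{\tfrac{\log(1/\varepsilon)}{n}}\Big).$$
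*The upper bound is achieved by the coordinatewise order with locally-balanced proposals.*

The range of $\varepsilon$ is the relevant one. The general ordering of Gagnon and Maire (2024) requires $\varepsilon$ to be smaller than the cube of the spectral gap of $P_{\rm MH}$, and this gap is $O(1/n)$, as a function of a single spin shows. For polynomially small $\varepsilon$, the best factor is $1-\Theta(\sqrt{\log n/n})$.

In particular, the kernel inequality holds with a factor tending to one for both of their Ising models. They obtained a limit of at most $2/3$ for the model with independent spins, and studied the other one numerically. We do not address the additional spectral-gap hypotheses of their theorem.

### 3.2 The length of excursions

Define the *mean excursion length* $\ell$ as the stationary probability of a move divided by the stationary probability of a reversal.

Besides the locally-balanced lifted sampler, we consider the *split sampler* of Turitsyn, Chertkov and Vucelja (2011); see also Power and Goldman (2019). It moves to $y\in\mathbf N_\nu(x)$ with probability $r(x,y)/(nSr_+)$, reverses with probability $(-\nu b(x))_+/(nSr_+)$, and otherwise stays put. This is Algorithm 2 of Gagnon and Maire (2024) for these proposals, with the smallest valid reversal probability.

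**Corollary 2.** *Suppose that Assumptions 1 and 2 hold and that $n\ge C$.*

1. *For the split sampler, $\ell\le C\sqrt n$ for every partial order.*
2. *For the locally-balanced lifted sampler, $\ell\le C\sqrt n$ for every partial order if $S\ge3$. If $S=2$, the bound holds for every partial order with $\mathbb E|b(X)-b(Y)|\le\mathbb E|b|$, where $X\sim\pi$ and $Y$ is a uniformly chosen neighbour of $X$.*
3. *For both samplers, the coordinatewise order gives $\ell\ge\sqrt n/C$.*

By (3), the extra condition for $S=2$ holds for large $n$ whenever one flip changes $b$ by $o(\sqrt n)$ on average. We have not been able to remove it.

## 4. Escaping the law: two case studies

The lifted sampler remains well defined for any *orientation* of the moves, meaning any splitting of the neighbourhoods such that $y\in\mathbf N_\nu(x)$ if and only if $x\in\mathbf N_{-\nu}(y)$ (Gagnon and Maire, 2026). Partial orders give exactly the orientations without directed cycles. A rounding argument in the manner of Beck and Fiala (1981) shows that this restriction is the source of the law.

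**Proposition 1.** *If (1) holds and $r_-\le r\le r_+$, there is an orientation with $|b|\le2r_+$ everywhere. For this orientation, the kernels in (2) satisfy $P_{\rm rev}(x,y)\ge\big(1-2r_+/(nr_-)\big)P_{\rm MH}(x,y)$ for all $x\ne y$.*

The law also depends on the weights being local. It does not survive perturbations that vanish on average.

**Proposition 2.** *Let $\pi$ be uniform on $\{-1,+1\}^n$. There are symmetric weights $r\in[1/2,3/2]$ and a total order such that the average of $|r-1|$ over all moves is at most $3/\sqrt n$, and $\mathbb E|b|\le160$.*

With $r\equiv1$, every order has $\mathbb E|b|\ge\sqrt n/C$. Bounds on the weights alone thus cannot transfer Theorem 1 to other targets.

## 5. Discussion

For the models considered here, a search over partial orders can improve the balance of the directional neighbourhoods, and the rate of the Peskun factor, by constants only. This does not make the order irrelevant for estimation. Our results do not bound the variance reduction for a given function, which may depend on how the order is aligned with that function. They suggest that alignment is the useful criterion for choosing an order. Better balance requires cyclic directions or non-local weights, and the orientation of Proposition 1 is not given by an efficient algorithm.

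Three questions remain open.

- Our constants deteriorate exponentially with the block size. We do not know whether the coordinatewise order has the best leading constant, even for independent biased spins.
- Expander graphs at low temperature are not covered, since their small sets of sites have large boundaries.
- For binary spins, Corollary 2 leaves open whether an order whose imbalance changes sign across most moves can lengthen the excursions of the locally-balanced lifted sampler.

## Appendix A. Proofs and supporting lemmas

We begin with a construction and three lemmas, which prove Theorem 3. The other results are then proved in their order of appearance.

### A.1 A space of polynomials

Assume (B1)–(B3).

**Reduction to integers.** For a move $(x,y)$ at site $i$, let $a(x,y)$ be $r(x,y)$ multiplied by $w_l(\xi_l)$ if $i\in B_l$, by $w_0(\eta)w_l(\xi_l)$ if $i\in D_l$, and by $w_0(\eta)$ otherwise. The move leaves the other factors in (B1) unchanged, so (1) says that $a$ is symmetric. Conversely, any positive $w_0,\dots,w_m$ and any positive symmetric $a$, depending on the variables allowed in (B2), define a pair satisfying (1), (B1) and (B2).

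We can therefore approximate $(\pi,r)$ by pairs with rational $w_l$ and $r$, for which (B3) holds with rational constants close to $r_\pm$ and $\kappa$. For a fixed order, both sides of the inequality in Theorem 3 are continuous in these quantities. It thus suffices to treat the rational case.

After multiplying $r,r_\pm,\kappa,t$ by a common integer, we may assume that $r$, $r_\pm$ and $\kappa$ take even integer values. After rescaling $w_0,\dots,w_m$, we may assume that their values are multiples of $r_+$ and of the denominator of $p$.

**Vector spaces.** Put
$$V_0(\eta):=\mathbb R^{w_0(\eta)},\qquad V_l(\xi_l):=\mathbb R^{w_l(\xi_l)}\oplus\mathbb R^{w_l(\xi_l)},\qquad V(x):=V_0(\eta)\otimes\bigotimes_{l}V_l(\xi_l).$$
With $N:=\sum_x\dim V(x)$, we have $\dim V(x)=N\pi(x)$. The *active factor* of a move at site $i$ is $V_l$ if $i\in B_l$, is $V_0\otimes V_l$ if $i\in D_l$, and is $V_0$ otherwise. The remaining factors are the same at both ends of the move.

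**Constraints.** Give each type a set of $r_+$ real *points*, these sets being disjoint. Distinct moves from one state have distinct types, and hence distinct points.

For each move $(x,y)$ and each point $z_0$ of its type, *select* a fraction $r(x,y)/r_+$ of the coordinates of the active factor at $x$, so that each coordinate is selected at exactly $r(x,y)$ points. To do so, divide the coordinates into $r_+$ equal groups and take the cyclic intervals of $r(x,y)$ groups. For a move in a block, select the same coordinates in the two halves of $V_l$.

Let $L_{x,y,z_0}$ be the restriction to the selected coordinates, followed by an invertible matrix. This matrix is the identity for moves outside the blocks, and is specified in Lemma 2 for the others. All choices are made to depend only on the type, the point, and the variables allowed in (B2). Since $a$ is symmetric, $L_{x,y,z_0}$ and $L_{y,x,z_0}$ have the same number of rows.

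For $k\in\mathbb Z$, let $H(k)$ be the real vector space of families $u=(u_x)$, where $u_x(z)$ is a $V(x)$-valued polynomial of degree at most $c(x)/2+k$, such that
$$(L_{x,y,z_0}\otimes\mathrm{Id})\,u_x(z_0)=(L_{y,x,z_0}\otimes\mathrm{Id})\,u_y(z_0)\tag{5}$$
for every move and every point of its type. A negative degree bound means that $u_x=0$. Let $F(k)$ be the span of $H(k)$ in $\mathbb R(z)^N$, over the field $\mathbb R(z)$ of rational functions. None of these objects depends on the partial order.

**Lemma 1.** *There is an integer-valued random variable $\Lambda$ such that $\dim F(k)=N\,\mathbb P(\Lambda\le k)$ for all $k$ and, for every partial order and every $t\ge0$,*
$$\mathbb E(2|\Lambda|-t)_+\le\mathbb E(|b|-t)_+ .$$

*Proof.* We first show that
$$N(k+1)\le\dim H(k)\le N\,\mathbb E(k+1+b/2)_+ .\tag{6}$$
There are at least $N\,\mathbb E(c/2+k+1)$ unknown coefficients. Each unordered pair of neighbours imposes $N\pi(x)r(x,y)$ equations, for a total of $N\,\mathbb E\,c/2$. This gives the lower bound.

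For the upper bound, list the states along a linear extension of the order. Suppose that $u\in H(k)$ vanishes at all states before $x$. By (5), each coordinate of $u_x$ vanishes wherever it is selected by a move to $\mathbf N_{-1}(x)$, that is, at $c_{-1}(x)$ distinct points. The possible $u_x$ thus form a space of dimension at most
$$N\pi(x)\big(c(x)/2+k+1-c_{-1}(x)\big)_+=N\pi(x)\big(k+1+b(x)/2\big)_+ .$$
Summing over $x$ proves (6).

We next build a minimal basis, as in Forney (1975). The *leading vector* of $u\in H(k)$ collects the coefficients of $z^{c(x)/2+k}$ in the $u_x$. It vanishes exactly when $u\in H(k-1)$. Multiplication by $z$ maps $H(k-1)$ into $H(k)$ and preserves leading vectors, so the spaces of leading vectors increase with $k$.

Choose a basis adapted to this increasing family. Let $k_j$ be the level at which the $j$th basis vector appears, and let $u^j\in H(k_j)$ have it as leading vector. Since $H(k)=0$ for very negative $k$, induction shows that the $z^eu^j$ with $0\le e\le k-k_j$ form a basis of $H(k)$. The $u^j$ are independent over $\mathbb R(z)$, because dividing $u^j_x$ by $z^{c(x)/2+k_j}$ and letting $z\to\infty$ gives their leading vectors. Hence
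$$\dim H(k)=\sum_j(k+1-k_j)_+,\qquad \dim F(k)=\#\{j:k_j\le k\}.$$

For large $k$, (6) gives $\dim H(k)=N(k+1)$. There are therefore $N$ indices $j$, and $\sum_jk_j=0$. Let $\Lambda=k_J$, with $J$ uniform. By (6),
$$\mathbb E(-2\Lambda-t)_+\le\mathbb E(b-t)_+$$
for every even integer $t$. Both sides are affine between consecutive even integers, so this holds for all real $t$. Since $\Lambda$ and $b$ have mean zero, the inequality at $-t$ is equivalent to $\mathbb E(2\Lambda-t)_+\le\mathbb E(-b-t)_+$. Adding the two inequalities for $t\ge0$ concludes the proof. ∎

For fixed $\eta$, let $E_l$ be the direct sum of the spaces $V_l(\xi_l)$ over the configurations of $B_l$. It depends only on the spins in $D_l$. The states with a given $\eta$ satisfy
$$\bigoplus_{x}V(x)=V_0(\eta)\otimes E_1\otimes\dots\otimes E_m.\tag{7}$$
We extend scalars to $\mathbb R(z)$ without changing notation.

**Lemma 2.** *The invertible matrices can be chosen so that the following holds. For each $l$ there is an $\mathbb R(z)$-linear map $U_l$ of $E_l$, depending only on the spins in $D_l$, with $U_l^2=0$ and rank $p\dim E_l$. When it acts on the factor $E_l$ in (7) for every $\eta$,*
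$$U_lH(k)\subset H(k-\kappa)\quad\text{for all }k.$$

*Proof.* Fix $l$ and the spins in $D_l$. Write $\sigma,\tau$ for configurations of $B_l$ and $w(\sigma)$ for the value of $w_l$. Put $d:=p\dim E_l=2p\sum_\tau w(\tau)$, which is an integer. By (1), a move in $B_l$ changes $w$ by a factor at most $r_+/r_-$. Thus, for every $\sigma$,
$$d\le2pS^K(r_+/r_-)^Kw(\sigma)=w(\sigma)\,r_-/r_+ .$$
Every selection made by a move in $B_l$ therefore contains at least $d$ coordinates in each half.

*Definition of the map.* We use three objects.

- $M_\sigma$ is a real $w(\sigma)\times d$ Vandermonde matrix, any $d$ rows of which are independent.
- $\Gamma_\sigma(z)$ is the diagonal matrix of size $w(\sigma)$ whose $j$th entry is $\prod(z-z_0)$, the product being over the points at which coordinate $j$ is selected by a move from $\sigma$ in $B_l$. Each entry has simple roots. Its degree is $c_B(\sigma)$, the total weight of these moves.
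- $\mu(z)$ is $\prod(z-z_0)$, the product being over all points of all types at sites in $D_l$.

For $v=(v'_\sigma,v''_\sigma)_\sigma\in E_l$, define
$$\Phi(v):=\sum_\tau M_\tau^{\mathsf T}\,\Gamma_\tau(z)^{-1}v''_\tau,\qquad (U_lv)_\sigma:=\big(\mu(z)\,M_\sigma\Phi(v),\ 0\big).$$
The map $\Phi$ is onto $\mathbb R(z)^d$ and each $M_\sigma$ is injective, so $U_l$ has rank $d$. It reads only second halves and writes only first halves, so $U_l^2=0$.

*Choice of the matrices.* Consider a move from $\sigma$ to $\tau$ at a site $i\in B_l$, and a point $z_0$ of its type. We take the invertible matrix to be block diagonal with respect to the two halves.

On the first half, the selected rows of $M_\sigma$ form a matrix of rank $d$. Choose an invertible matrix carrying it to $\binom{I_d}{0}$.

For the second half, let $R_\sigma$ be the residue of $M_\sigma^{\mathsf T}\Gamma_\sigma(z)^{-1}$ at $z_0$. Its unselected columns vanish, and its selected columns are nonzero multiples of those of $M_\sigma^{\mathsf T}$. It thus has rank $d$. Choose an invertible matrix on the selected coordinates whose first $d$ rows are those of $\operatorname{sign}(\tau_i-\sigma_i)R_\sigma$.

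Now let $u\in H(k)$. We check in three steps that $U_lu\in H(k-\kappa)$.

*Step 1: $U_lu$ is polynomial.* Fix the spins outside $B_l$ and the coordinates in the other tensor factors, and let $v$ be the resulting $E_l$-valued polynomial. The poles of $\Phi(v)$ are at most simple, and lie at points $z_0$ of types in $B_l$. The configurations contributing to the residue at $z_0$ come in pairs $\{\sigma,\tau\}$ joined by a move of that type. The first $d$ rows of the second half of (5) read
$$R_\sigma v''_\sigma(z_0)+R_\tau v''_\tau(z_0)=0 .$$
All residues therefore vanish, and $\Phi(v)$ is polynomial.

*Step 2: $U_lu$ satisfies (5).* For a move in $B_l$, both sides have first half $\mu(z_0)\binom{I_d}{0}\Phi(v)(z_0)$ and second half zero. For a move in $D_l$, both sides vanish because $\mu(z_0)=0$.

For any other move, the matrices $L$ do not depend on the spins in $B_l$ and do not act on $V_l$. The map $U_l$ is the same at both ends of the move and has no pole at $z_0$. It therefore commutes with the matrices $L$. Applying $U_l(z_0)$ to the equations (5) for $u$, taken together over all configurations of $B_l$, gives the equations for $U_lu$.

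*Step 3: degrees.* Fix the spins outside $B_l$, and view $c$ as a function of $\sigma$. By (B2), $c(\sigma)=c_B(\sigma)+c_D(\sigma)+\text{constant}$, where $c_D$ is the total weight of the moves in $D_l$. Moreover,
$$\deg\Phi(v)\le\max_\tau\{c(\tau)/2+k-c_B(\tau)\}.$$
The degree of $(U_lv)_\sigma$ thus exceeds $c(\sigma)/2+k$ by at most
$$\deg\mu+\max_\tau\Big\{\frac{c_D(\tau)-c_D(\sigma)}2-\frac{c_B(\tau)+c_B(\sigma)}2\Big\}\le\Big(\binom S2+\frac{S-1}2\Big)r_+|D_l|-r_-|B_l| .$$
By (B3), this is at most $-\kappa$. ∎

**Lemma 3.** *Let $U:=\sum_lU_l$. For every $j\ge1$, $\dim\ker U^j\le N\,\mathbb P(|W|\le j)$.*

*Proof.* It suffices to bound the proportion of the kernel in (7), for each $\eta$. Take a Jordan basis of each $U_l$. In each chain $e\mapsto e'\mapsto0$, give $e$ the *height* $-1$ and $e'$ the height $+1$. Give the other basis vectors height $0$. By Lemma 2, the heights $-1,0,1$ occur in proportions $p,1-2p,p$. The total height of a uniformly chosen basis tensor thus has the law of $W$.

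Fixing a basis vector of $V_0$ and one Jordan block in each $E_l$ gives a $U$-invariant summand of (7). If $M$ of these blocks have size two, its basis is indexed by the subsets of an $M$-element set, and an $s$-subset has height $2s-M$. The map $U^j$ sends each subset to $j!$ times the sum of its supersets with $j$ more elements.

In characteristic zero, the inclusion matrix between the $s$-subsets and the $(s+j)$-subsets of a finite set has full rank (Gottlieb, 1966). Hence $U^j$ is injective on each height $h\le-j$, and onto each height $h'>j$. Since it raises heights by $2j$, these two statements concern different source heights. Therefore
$$\operatorname{rank}U^j\ge N\{\mathbb P(W\le-j)+\mathbb P(W>j)\}\ge N\,\mathbb P(|W|>j).\qquad∎$$

*Proof of Theorem 3.* By Lemma 2, $U^j$ maps $F(j\kappa/2)$ into $F(-j\kappa/2)$. The dimensions of these two spaces thus differ by at most $\dim\ker U^j$. Lemmas 1 and 3 give
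$$\mathbb P(-j\kappa/2<\Lambda\le j\kappa/2)\le\mathbb P(|W|\le j).$$
Hence $\mathbb P(2|\Lambda|\ge j\kappa)\ge\mathbb P(|W|-1\ge j)$ for all $j\ge1$. So $2|\Lambda|$ stochastically dominates $\kappa(|W|-1)$, and the inequality in Lemma 1 concludes the proof. ∎

### A.2 Spin systems

**Lemma 4.** *Fix $p,\kappa,a_0>0$, and suppose that $a_0n\le m\le n$. There is $C=C(p,\kappa,a_0)$ such that, for $n\ge C$ and $0\le t\le\sqrt n/C$,*
$$\mathbb E\big(\kappa(|W|-1)-t\sqrt n\big)_+\ge C^{-1}\sqrt n\,e^{-Ct^2}.$$

*Proof.* For $0<\theta\le1$, we have $\mathbb Ee^{\theta W}\ge(1+p\theta^2)^m\ge e^{pm\theta^2/2}$ and $\mathbb Ee^{2\theta W}\le e^{2m\theta^2}$. The Paley–Zygmund inequality applied to $e^{\theta W}$ gives
$$\mathbb P\big(W\ge pm\theta/2-\theta^{-1}\log2\big)\ge\tfrac14e^{-2m\theta^2}.$$
Take $\theta=C_0(1+t)/\sqrt n$, with $C_0$ so large that the threshold is at least $1+(1+t)\sqrt n/\kappa$. We have $\theta\le1$ in the stated range, once $C$ is large. On the event above, the positive part in the statement is at least $\sqrt n$. ∎

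Write $\nu(x,y)=\pm1$ for the direction of a move, and put $K_0:=2(\Delta+1)Sr_+$. Under Assumption 1,
$$nr_-\le c\le nSr_+,\qquad |c(x)-c(y)|\le K_0\ \text{ for neighbours }x,y.$$
For the coordinatewise order, we also have $|b(x)-b(y)|\le K_0$ for neighbours.

*Proof of Theorem 2.* We treat the two cases of (3), and then (4).

*Lower bound in case (a).* Choose $\theta\in(0,1)$ with $r_-(1-\theta)-S^2r_+\theta\ge r_-/2$, and then $\varepsilon$ with $\varepsilon(1+\Delta/\theta)\le1/2$. Delete at most $\varepsilon n$ sites, so as to leave components with at most $K=K(\varepsilon)$ sites.

In each component, let $D$ be the sites adjacent to a deleted site, and let $B$ be the other sites. The sets $D$ have total size at most $\Delta\varepsilon n$. The components with $|D|>\theta|B\cup D|$ thus cover at most $\Delta\varepsilon n/\theta$ sites. The other components cover at least $n/2$ sites, so there are $m\ge n/(2K)$ of them.

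Take their sets $B,D$ as blocks and boundaries. Every site adjacent to $B$ lies in $B\cup D$, which gives (B1) and (B2). Condition (B3) holds with $\kappa=r_-/2$. Theorem 3 and Lemma 4 give (3).

*Lower bound in case (b).* We decouple sites at random, in the spirit of Edwards and Sokal (1988). Choose a set $I$ of at least $n/(\Delta^2+1)$ sites at mutual distance at least three. Let $(\pi^0,r^0)$ be the model with the interactions at these sites removed. Then
$$\pi\propto\pi^0\prod_{i\in I}h_i,\qquad h_i(x):=\exp\sum_{j:\,ij\in G}\lambda_{ij}(x_i,x_j).$$

Say that a move is *attached* to $i\in I$ if its site is $i$ or is adjacent to $i$. A move is attached to at most one $i$, and $r=r^0$ for unattached moves. For a move attached to $i$, put
$$v(x,y):=h_i(x)\,r(x,y)/r^0(x,y).$$
This quantity is symmetric by (1), and does not depend on the other spins in $I$. Let $\delta\le1/12$ be a constant to be chosen. By continuity of $g$, all values of $h_i$ and $v$ lie in $[1-\delta,1+\delta]$ once $\lambda_0$ is small enough.

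Put $\gamma:=1-2\delta$. Given $X\sim\pi$, include each $i\in I$ in a random set $J$ independently, with probability $\gamma/h_i(X)\ge1-3\delta$. Given $J$, the law of $X$ is
$$\pi_J\propto\pi^0\prod_{i\in I\setminus J}(h_i-\gamma).$$
For a move attached to $i\in I\setminus J$, define $r_J(x,y):=r^0(x,y)\,(v(x,y)-\gamma)/(h_i(x)-\gamma)$. For all other moves, define $r_J:=r^0$.

The pair $(\pi_J,r_J)$ satisfies (1), and $r_-/3\le r_J\le3r_+$. The sites of $J$ are singleton blocks with empty boundaries for this pair. By Markov's inequality, $|J|\ge|I|/2$ with probability at least $1/2$. Let $b_J$ be the imbalance of the given order under $r_J$. Theorem 3 and Lemma 4, applied conditionally on $J$, give
$$\mathbb E\big(|b_J(X)|-2t\sqrt n\big)_+\ge C_1^{-1}\sqrt n\,e^{-C_1t^2}\tag{8}$$
for $n\ge C_1$ and $0\le t\le\sqrt n/C_1$, where $C_1$ does not depend on $\delta$.

For a move attached to $i$,
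$$\mathbb E[r_J(x,y)\mid X=x]=r^0\Big\{\frac\gamma{h_i}+\frac{h_i-\gamma}{h_i}\cdot\frac{v-\gamma}{h_i-\gamma}\Big\}=r(x,y).$$
Given $X$, the difference $Z:=b_J(X)-b(X)$ is thus a sum of at most $n$ independent centred variables, one for each $i\in I$. Each takes two values at distance at most $C_2:=2K_0$, one of them with probability at most $3\delta$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain, for $0<\theta\le1/C_2$,
$$\mathbb E(|Z|-t\sqrt n)_+\le\frac2\theta\exp\big(3\delta C_2^2n\theta^2-\theta t\sqrt n\big).$$

Take $\theta=(4e+2t)C_1/\sqrt n$, which is allowed when $n\ge C$ and $t\le\sqrt n/C$. Fix $\delta$ so small that $3\delta C_2^2n\theta^2\le1+C_1t^2$ for all $t$. The last display is then at most half of the right-hand side of (8). Since
$$(|b_J|-2t\sqrt n)_+\le(|b|-t\sqrt n)_++(|Z|-t\sqrt n)_+,$$
we obtain (3).

*Upper bound.* We use the exchangeable-pair argument of Chatterjee (2007). Let $M(\theta):=\mathbb Ee^{\theta b}$. By (1), antisymmetry of $\nu$, and the inequality $|e^s-e^{s'}|\le|s-s'|(e^s+e^{s'})/2$,
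$$|M'(\theta)|=\frac12\Big|\sum_{x,y}\pi(x)r(x,y)\nu(x,y)\big(e^{\theta b(x)}-e^{\theta b(y)}\big)\Big|\le\frac{K_0|\theta|}2\,\mathbb E[ce^{\theta b}]\le Cn|\theta|M(\theta).$$
Hence $M(\theta)\le e^{Cn\theta^2}$, and Chernoff's bound gives (4). ∎

### A.3 Applications and examples

We will use the following consequence of (2) and of $2c_\nu\le c+|b|$. For the locally-balanced lifted sampler, with any orientation,
$$|b(x)|,|b(y)|\le\beta\quad\Longrightarrow\quad P_{\rm rev}(x,y)\ge\Big(1-\frac\beta{nr_-}\Big)P_{\rm MH}(x,y).\tag{9}$$

*Proof of Corollary 1.* For the upper bound, take the coordinatewise order and $\tilde{\mathcal X}=\{|b|\le\beta\}$, with $\beta=K_0+C\sqrt{n\log(2/\varepsilon)}$. The interior contains $\{|b|\le\beta-K_0\}$, which has mass at least $1-\varepsilon$ by (4). Now apply (9).

For the lower bound, consider any admissible order, proposals, control subset and $\omega$. Let $x$ be in the interior, and let $\nu$ maximize $c_\nu(x)$. Then
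$$\frac12\ge P_{\rm rev}(x,\mathbf N_\nu(x))\ge\omega P_{\rm MH}(x,\mathbf N_\nu(x))\ge\omega\,\frac{c(x)+|b(x)|}{2(c(x)+K_0)} .$$
On the interior, we thus have $|b|\le K_0+2(1-\omega)nSr_+=:t\sqrt n$. Elsewhere $|b|\le nSr_+$, so
$$\mathbb E(|b|-t\sqrt n)_+\le nSr_+\varepsilon .$$
By (3), either $t>\sqrt n/C$, or $e^{-Ct^2}\le C\sqrt n\,\varepsilon\le C\sqrt\varepsilon$. In both cases $t^2\ge C^{-1}\min\{n,\log(1/\varepsilon)\}$ for large $n$. Then $t\sqrt n\ge2K_0$ for large $n$, so $1-\omega\ge t/(4Sr_+\sqrt n)$, as required. ∎

*Proof of Corollary 2.* For the split sampler, the stationary probabilities of a move and of a reversal are $\mathbb E\,c/(2nSr_+)$ and $\mathbb E|b|/(2nSr_+)$. Hence $\ell=\mathbb E\,c/\mathbb E|b|$, and Theorem 2 gives both claims about it.

For the locally-balanced lifted sampler, $\ell=(1-R)/R$, where $R$ is the stationary probability of a reversal. Summing over pairs of neighbours,
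$$1-R=\sum_{x\ne y}\pi(x)P_{\rm rev}(x,y)=\sum_{x\prec y}\pi(x)r(x,y)\min\Big\{\frac1{c_{+1}(x)},\frac1{c_{-1}(y)}\Big\}.$$
For the coordinatewise order, (2) gives
$$1-R\ge\mathbb E\Big[\frac c{c+|b|+2K_0}\Big]\ge1-\frac C{\sqrt n},$$
which completes the proof of part 3.

For a general order, replacing the minimum by either of its arguments gives a sum of at most one. Also,
$$2\{c_{+1}(x)-c_{-1}(y)\}=b(x)+b(y)+c(x)-c(y).$$
Writing the minimum as half the sum minus half the absolute difference, we obtain
$$R\ge\frac12\sum_{x\prec y}\pi(x)r(x,y)\Big|\frac1{c_{+1}(x)}-\frac1{c_{-1}(y)}\Big|\ge\frac{\mathbb E|b(X)+b(Y)|-K_0}{Cn}.$$
By (3), it remains to show that $\mathbb E|b(X)+b(Y)|\ge\mathbb E|b|/C$. Under the condition stated for $S=2$, this follows from the triangle inequality.

If $S\ge3$, obtain $Y'$ by giving a uniformly chosen third value to the spin at which $X$ and $Y$ differ. Then
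$$2|b(X)|\le|b(X)+b(Y)|+|b(Y)+b(Y')|+|b(X)+b(Y')| .$$
The pair $(X,Y')$ has the law of $(X,Y)$. By (1), the law of $(Y,Y')$ is at most $r_+/r_-$ times that law. Taking expectations concludes the proof. ∎

*Proof of Proposition 1.* Consider the antisymmetric functions $\nu$ on moves, with values in $[-1,1]$, such that $\sum_yr(x,y)\nu(x,y)=0$ for all $x$. They form a polytope containing $0$. At an extreme point, the edges with $|\nu|<1$ form a forest. Otherwise one could add a small multiple, of either sign, of $1/(\pi(x)r(x,y))$ around a cycle of such edges.

Root each tree, and round the values to $\pm1$ from the root outwards. Each rounding changes the sums at its endpoints by at most $2r_+$. When $x$ is reached, only the edge to its parent, if there is one, has been rounded, so its sum lies in $[-2r_+,2r_+]$. Round the edges to its children one at a time, each in the direction opposite to the sign of the current sum. The sum then stays in this interval. Hence $|b|\le2r_+$, and (9) gives the kernel inequality. ∎

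*Proof of Proposition 2.* Put $s_i:=x_1\cdots x_i$. Under $\pi$, these are independent uniform signs. Order the states lexicographically in $(s_1,\dots,s_n)$, which is a reflected Gray code. Flipping $x_i$ changes exactly $s_i,\dots,s_n$, so this move has direction $-s_i$.

Define
$$u_i:=s_i\sum_{j>i}\frac{s_j}{j-1},$$
and let $\bar u_i$ be its truncation to $[-1/2,1/2]$. Flipping $x_i$ leaves $u_i$ unchanged, so giving this move the weight $1-\bar u_i$ defines symmetric weights. We have $\mathbb Eu_i^2\le2/i$ and $\mathbb Eu_i^4\le3(\mathbb Eu_i^2)^2\le12/i^2$. The average of $|r-1|$ is thus at most $n^{-1}\sum_i\sqrt{2/i}\le3/\sqrt n$.

Since $\sum_is_iu_i=\sum_{j\ge2}s_j$,
$$b=-\sum_is_i(1-\bar u_i)=-s_1-\sum_is_i(u_i-\bar u_i).$$
Finally, $|u_i-\bar u_i|\le8u_i^4$, so $\mathbb E|b|\le1+96\sum_ii^{-2}\le160$. ∎
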